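# Sharp Approximation Rates of ReLU Networks in Terms of Width and Depth on Besov Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well ReLU networks of prescribed width and depth approximate functions of non-uniform smoothness. Networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$, with all parameters in $[-1,1]$, are shown to approximate the unit ball of the Besov space $\mathcal B^s_{q,\infty}([0,1]^d)$ in $L^p$ with error $\mathcal O((N^2L^2\log N)^{-s/d})$ whenever $1/q-1/p<s/d$. This rate was known for Hölder classes, while the best general bound lacked the logarithm and used large parameters. We prove that the rate is optimal in $N$ and $L$ simultaneously, with no relation between them, among networks with parameters as large as $2^{\mathrm{poly}(N)}$. The previous threshold was $\mathrm{poly}(N)$. On the embedding line $1/q-1/p=s/d$ with $p<\infty$, we show that the exact rate for $\mathcal B^s_{q,q}$ and unrestricted parameters is $(N^2L)^{-s/d}$.

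## 1 Introduction

The expressive power of neural networks has been measured by density theorems [6], VC-dimension [2, 3], metric entropy [12], memorization capacity [17, 18, 19], and approximation rates [10, 21, 22, 23]. We consider approximation rates for ReLU networks whose width and depth are chosen independently.

Yarotsky [22] found that very deep networks approximate continuous functions faster than their number of parameters suggests. Shen, Yang, and Zhang [13, Theorem 1.1] proved that width $\mathcal O(N)$ and depth $\mathcal O(L)$ give the error
$$\mathcal O\big(\omega_f\big((N^2L^2\log N)^{-1/d}\big)\big)$$
for $f\in C([0,1]^d)$, where $\omega_f$ is the modulus of continuity.

Two lines of work followed. Siegel [14], for fixed width, and Y. Yang [20], for arbitrary width, treated Sobolev and Besov balls under the condition $1/q-1/p<s/d$. They obtained $(N^2L^2)^{-s/d}$, without the logarithmic gain and without bounded parameters. Ou and Bölcskei [12], for $s=d=1$, and Nagler [11], for all $s$ and $d$, obtained $(N^2L^2\log N)^{-s/d}$ with bounded parameters, but only on Hölder balls. Our main result gives the better rate on the larger scale of spaces.

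**Theorem 1.1.** *Let $s>0$, $1\le p\le\infty$, and $0<q\le\infty$ satisfy $1/q-1/p<s/d$. There is $C=C(d,s,p,q)$ with the following property. For any $f$ with $\|f\|_{\mathcal B^s_{q,\infty}([0,1]^d)}\le1$ and any integers $N\ge2$ and $L\ge1$, there is a ReLU network $\phi$ of width at most $CN$ and depth at most $CL$, with all weights and biases in $[-1,1]$, such that*
$$\|f-\phi\|_{L^p([0,1]^d)}\le C\,(N^2L^2\log N)^{-s/d}.$$

The space $\mathcal B^s_{q,\infty}$ contains every $\mathcal B^s_{q,r}$ and, for $q\ge1$, the Sobolev space $W^{s,q}$. The theorem is new even for uniform approximation of continuous functions. For example, let $n=N^2L^2\log N$ and $d<q<\infty$. On the unit ball of $W^{1,q}$, the results of [11, 13] give the uniform error $n^{-1/d+1/q}$, and [20] gives $(n/\log N)^{-1/d}$. Theorem 1.1 gives $n^{-1/d}$.

It also yields an estimate for arbitrary functions in terms of the second modulus of smoothness.

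**Corollary 1.2.** *Let $f\in L^p([0,1]^d)$ with $1\le p\le\infty$, and let $f$ be continuous if $p=\infty$. For any $N\ge2$ and $L\ge1$, some ReLU network $\phi$ of width at most $CN$ and depth at most $CL$ satisfies*
$$\|f-\phi\|_{L^p([0,1]^d)}\le C\,\omega_2\big(f,(N^2L^2\log N)^{-1/d}\big)_p,\qquad C=C(d,p).$$

Since $\omega_2(f,t)_p\le2\omega_f(t)$, this contains the main theorem of [13] up to constants. Unlike [11, 13], we do not track how the constants depend on $d$.

Our contributions are as follows.

1. **Upper bound.** Theorem 1.1 improves [20] by the factor $(\log N)^{-s/d}$, bounds the parameters, and allows $q<1$. The rate of [11] follows from the case $p=q=\infty$.

2. **Lower bound.** The VC-dimension argument of [13] leaves optimality undecided in a region of the form $C_1\le N\le L^{C_2}$. The entropy argument of [11, 12] covers this region only for parameters of size $\mathrm{poly}(N)$, and [11] asks whether larger ones help. For parameters bounded by $R$, Theorem 2.2 gives the lower bound
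$$c\,\big(N^2L^2\log(N\min\{L,\log 2R\})\big)^{-s/d}.$$
It replaces the term $\log R$ of the entropy bound by $\log\log R$. Hence our rate, and the Hölder rates of [11, 13], are optimal throughout the $N$-$L$ plane when $R\le2^{\mathrm{poly}(N)}$. We do not settle the question for completely unrestricted parameters.

3. **The embedding line.** The case $1/q-1/p=s/d$ is excluded in [14, 20]. Siegel [15] showed that super-approximation fails at the point $p=\infty$, $q=1$, $s=d$. For every $1\le p<\infty$ and $s>0$, Theorem 2.6 determines the exact rate on $\mathcal B^s_{q,r}$ with $r\le q$. It is $(N^2L)^{-s/d}$.

The upper bound follows the strategy of [14, 20]: quantize a multiscale expansion, store gaps between nonzero coefficients, and decode by bit extraction [2, 3]. Its main new component is a network of optimal size, with bounded parameters, that recognizes a set $S\subseteq\{0,\dots,M-1\}$ as soon as
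$$|S|\log(4M/|S|)\lesssim N^2L^2\log N.$$
The memorization networks of X. Yang and Y. Yang [19], which build on [18], also gain the factor $\log N$. They spend $|S|\log M$ bits, however, which is too many here. The lower bound rests on replacing the pre-activations by low-degree Taylor polynomials in the parameters.

Section 2 derives Theorem 1.1 from an auxiliary result, Theorem 2.1, and then treats optimality and the embedding line. Section 3 reduces Theorem 2.1 to two propositions, which are proved in Section 4. Section 5 lists the remaining questions.

## 2 Theoretical analysis

### 2.1 Notations

- Logarithms have base 2, and $\mathbb N=\{0,1,\dots\}$. Throughout, $N\ge2$ and $L\ge1$ are integers and $n=N^2L^2\log N\ge4$.

- The positive constants $C,c$ may change from line to line. They depend only on $d,s,p,q,r$ and on the exponent $A$ when one is present. We write $\|\cdot\|_p$ for the $L^p([0,1]^d)$ norm, and $|\cdot|$ for the size of a finite set or the volume of a cube.

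- Let $\sigma(t)=\max\{0,t\}$ and $h(t)=\sigma(t+1)-\sigma(t)$. Thus $h=1$ on $[0,\infty)$ and $h=0$ on $(-\infty,-1]$, and $h(t-1)$ clips $t$ to $[0,1]$.

- A network is a composition of affine maps with $\sigma$ applied coordinatewise between them. The class $\mathcal{NN}(N,L,R)$, $1\le R\le\infty$, consists of networks with at most $L$ hidden layers, at most $N$ neurons in each, and parameters of absolute value at most $R$.

- The identity $y=\sigma(y)-\sigma(-y)$ carries a value through a layer. For scalar networks $\phi_\nu\in\mathcal{NN}(N_\nu,L_\nu,R)$ with $N_\nu\ge2$ and $d$ nonnegative inputs,
$$\sum_\nu\phi_\nu\in\mathcal{NN}\Big(\sum_\nu N_\nu,\,1+\max_\nu L_\nu,\,R\Big)\cap\mathcal{NN}\Big(d+2+\max_\nu N_\nu,\,\sum_\nu(L_\nu+1),\,R\Big).\tag{2.1}$$
To see this, append a layer holding $\sigma(\pm\phi_\nu)$ to each network. Then place the networks side by side, or run them in turn while carrying the input and the two partial sums.

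- Let $\omega_k(f,t)_q$ be the $k$-th modulus of smoothness in $L^q([0,1]^d)$, and fix $k=\lceil s\rceil+2$. For $0<q,r\le\infty$,
$$\|f\|_{\mathcal B^s_{q,r}}=\|f\|_q+\big\|(2^{js}\omega_k(f,2^{-j})_q)_{j\ge0}\big\|_{\ell^r}.$$

- The B-spline $B(t)=\frac1{(k-1)!}\sum_{a=0}^k(-1)^a\binom ka\sigma(t-a)^{k-1}$ takes values in $[0,1]$, is positive exactly on $(0,k)$, and is symmetric about $k/2$. Put
$$B_{j,\beta}(x)=\prod_{i=1}^dB(2^jx_i-\beta_i),\qquad \beta\in\Lambda_j=\{1-k,\dots,2^j-1\}^d.$$
At most $k^d$ splines of one level are nonzero at any point, so
$$\Big\|\sum_\beta c_\beta B_{j,\beta}\Big\|_p\le C2^{-jd/p}\|c\|_{\ell^p}.\tag{2.2}$$

- Set $H(x,M)=x\log(4M/x)$. This function increases in $x\in(0,M]$.

We use the following theorem of DeVore and Popov [8, Section 5]. A function belongs to $\mathcal B^s_{q,r}$ exactly when it has an expansion $f=\sum_{j\ge0}\sum_{\beta\in\Lambda_j}c_{j,\beta}B_{j,\beta}$ in $L^q$ for which the sequence norm below is finite. Moreover,
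$$\|f\|_{\mathcal B^s_{q,r}}\asymp\inf\big\|(2^{j(s-d/q)}\|c_j\|_{\ell^q})_{j\ge0}\big\|_{\ell^r},\tag{2.3}$$
where the infimum is over all such expansions.

### 2.2 Proof of Theorem 1.1

We split $f$ into sums of splines that share one level and one coefficient. Such sums are handled by the following theorem, proved in Section 3.

**Theorem 2.1.** *Let $A\ge1$, $j\in\mathbb N$, $\emptyset\ne S\subseteq\Lambda_j$, and $\lambda\in\mathbb R$. Assume*
$$|\Lambda_j|\le n^A,\qquad|\lambda|\le n^A,\qquad H(|S|,|\Lambda_j|)\le An.$$
*Then some $\phi\in\mathcal{NN}(CN,CL,1)$ satisfies $\big\|\phi-\lambda\sum_{\beta\in S}B_{j,\beta}\big\|_\infty\le n^{-A}$.*

*Proof of Theorem 1.1.* Decreasing $q$ does not increase the Besov norm. We may therefore assume $q<p$, with
$$\gamma=1/q-1/p>0,\qquad\tau=s-d\gamma>0.$$
By (2.3), $f$ has an expansion with $\|c_j\|_{\ell^q}\le C_02^{-j(s-d/q)}$. By (2.2), its $j$-th level has $L^p$ norm at most $C2^{-j\tau}$, so it converges in $L^p$.

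**Step 1: Quantize the coefficients.** Let $J=(\log n)/d$ and $\kappa=\tau/(2\gamma)$. Define
$$m_j=\begin{cases}n2^{-\kappa(j-J)},&j\ge J,\\ n2^{4\kappa(J-j)},&j<J,\end{cases}\qquad\delta_j=C_02^{-j(s-d/q)}m_j^{-1/q}.$$
Then $\sum_\beta|c_{j,\beta}/\delta_j|^q\le m_j$. Round $c_{j,\beta}/\delta_j$ toward zero to an integer $v_{j,\beta}$. The rounding error is at most $\min\{1,|c_{j,\beta}/\delta_j|\}$. Since $q<p$, the vector of rounding errors has $\ell^p$ norm at most $m_j^{1/p}$. By (2.2), the resulting error at level $j$ is at most
$$C2^{-jd/p}\delta_jm_j^{1/p}\le C2^{-j\tau}m_j^{-\gamma}\le Cn^{-s/d}2^{-\tau|j-J|/2}.$$
Hence $g=\sum_{j,\beta}\delta_jv_{j,\beta}B_{j,\beta}$ satisfies $\|f-g\|_p\le Cn^{-s/d}$.

**Step 2: Split into binary digits.** For $\nu=(j,i,\pm)$, let $S_\nu$ consist of those $\beta$ for which $\pm v_{j,\beta}>0$ and $2^i$ occurs in the binary expansion of $|v_{j,\beta}|$. Keep only the indices with $S_\nu\neq\emptyset$. Then
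$$g=\sum_\nu\lambda_\nu\sum_{\beta\in S_\nu}B_{j,\beta},\qquad\lambda_\nu=\pm2^i\delta_j,\qquad1\le|S_\nu|\le m_j2^{-iq}.$$
Put $t_\nu=1+|j-J|+i$. The last inequality forces $t_\nu\le C\log n$. Thus there are at most $C\log^2n$ indices, and both $|\Lambda_j|$ and $|\lambda_\nu|\le\|c_j\|_{\ell^\infty}$ are at most $n^C$. Also $\sum_\nu t_\nu^{-3}\le C$.

For $0<\theta<1$ and $1\le x\le M$ we have $H(x,M)\le C_\theta x^\theta M^{1-\theta}$. Since $|\Lambda_j|\le k^dn2^{d(j-J)}$,
$$H(|S_\nu|,|\Lambda_j|)\le C_\theta n\,2^{-iq\theta}\cdot\begin{cases}2^{(j-J)(d(1-\theta)-\kappa\theta)},&j\ge J,\\2^{(J-j)(4\kappa\theta-d(1-\theta))},&j<J.\end{cases}$$
Take $\theta$ close to 1 in the first case and close to 0 in the second. This gives
$$H(|S_\nu|,|\Lambda_j|)\le Cn2^{-ct_\nu}\le Cnt_\nu^{-6}.\tag{2.4}$$

**Step 3: Distribute the width or the depth.** Define
$$(N_\nu,L_\nu)=\begin{cases}(1+\lceil Nt_\nu^{-3}\rceil,\ L),&N\ge L,\\(N,\ \lceil Lt_\nu^{-3}\rceil),&N<L,\end{cases}\qquad n_\nu=N_\nu^2L_\nu^2\log N_\nu.$$
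In the first case $t_\nu\le C\log N$, so $\log N_\nu\ge c\log N$. In both cases, therefore, $n_\nu\ge\max\{4,cnt_\nu^{-6}\}$. In particular $n\le n_\nu^C$.

By (2.4), Theorem 2.1 applies to every $(S_\nu,\lambda_\nu)$ with size $(N_\nu,L_\nu)$ and a single large constant $A$. It gives $\phi_\nu\in\mathcal{NN}(CN_\nu,CL_\nu,1)$ with uniform error at most $n^{-s/d-1}$. The sum $\phi=\sum_\nu\phi_\nu$ then satisfies $\|f-\phi\|_p\le Cn^{-s/d}$.

Finally, $\log^2n\le C\max\{N,L\}$. Hence $\sum_\nu N_\nu\le CN$ when $N\ge L$, and $\sum_\nu L_\nu\le CL$ when $N<L$. By (2.1), $\phi\in\mathcal{NN}(CN,CL,1)$. ∎

*Proof of Corollary 1.2.* Let $t=n^{-1/d}$. The equivalence of moduli of smoothness and $K$-functionals [9] gives $g\in W^{2,p}$ with
$$\|f-g\|_p+t^2|g|_{W^{2,p}}\le C\omega_2(f,t)_p.$$
By the Poincaré inequality and the embedding $W^{2,p}\subseteq\mathcal B^2_{p,\infty}$, some affine function $a$ satisfies $\|g-a\|_{\mathcal B^2_{p,\infty}}\le C|g|_{W^{2,p}}$. Apply Theorem 1.1 with $s=2$ and $q=p$ to a multiple of $g-a$, rescale the output, and add $a$. ∎

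### 2.3 Optimality

Define
$$\mathcal E(N,L,R)=\sup_{\|f\|_{\mathcal B^s_{q,r}}\le1}\ \inf_{\phi\in\mathcal{NN}(N,L,R)}\|f-\phi\|_p,\qquad V(R)=N^2L^2\log\big(N\min\{L,\log2R\}\big).$$

**Theorem 2.2.** *Let $s>0$, $1\le p\le\infty$, and $0<q,r\le\infty$. For all $N\ge2$, $L\ge1$, and $1\le R\le\infty$,*
$$\mathcal E(N,L,R)\ge c\,V(R)^{-s/d}.$$

Suppose $1/q-1/p<s/d$, and fix $a>0$. Combining this with Theorem 1.1, we find that for all $N$ and $L$ above a fixed constant,
$$\mathcal E(N,L,R)\asymp(N^2L^2\log N)^{-s/d}\qquad\text{whenever }1\le R\le2^{N^a},\tag{2.5}$$
with constants that also depend on $a$. For parameters polynomial in $NL$, the undecided region shrinks from $N\le L^c$ to $N\le(\log L)^c$.

Counting activation patterns layer by layer, as in [2], loses $\log L$ per parameter and per layer in two ways: through the number of sample points, and through the polynomial degree. Lemma 2.3 removes the first loss and Lemma 2.4 reduces the second.

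A *test tree* on $\mathbb R^W$ is a procedure with $T$ rounds. In each round it asks whether $P(u)>0$ for $N$ polynomials $P$ of degree at most $K\ge1$. These polynomials may depend on the earlier answers of the same tree. The list of all answers is its *transcript* at $u$.

**Lemma 2.3.** *As $u$ ranges over $\mathbb R^W$, any $m$ test trees have at most*
$$(m+1)^W\,(4eNK)^{WT}\,(WNT+1)^W\,K^{2W}$$
*joint transcripts.*

*Proof.* We use Warren's bound in the form of [1, Theorem 8.3]. For $M\ge W$ polynomials of degree at most $K$ in $W$ variables, the vector $(\mathbf 1_{\{P_i>0\}})_i$ takes at most $2(2eMK/W)^W$ values. Applied in each round with $M=WN$, it shows that any collection of at most $W$ trees has at most $(4eNK)^{WT}$ joint transcripts. We reduce to this case by the critical point method of real algebraic geometry (see [4]).

Choose one representative point for each joint transcript. List the finitely many polynomials in the trees as $P_z$, with a separate index $z$ for each occurrence. For all small enough $\varepsilon_z>0$, the polynomial $\widetilde P_z=P_z-\varepsilon_z$ is nonzero at every representative and gives the same answer there as $P_z$.

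For each set $Y$ of indices, define
$$F_Y(u)=(P_z(u))_{z\in Y},\qquad G_Y(u,\lambda)=\Big(u-\sum_{z\in Y}\lambda_z\nabla P_z(u),\ F_Y(u)\Big).$$
By Sard's theorem, we can choose the $\varepsilon_z$ and $a\in\mathbb R^W$ so that, for every $Y$, the vector $\varepsilon_Y=(\varepsilon_z)_{z\in Y}$ is a regular value of $F_Y$ and $(a,\varepsilon_Y)$ is a regular value of $G_Y$. This has two consequences.

- The $\widetilde P_z$ that vanish at a given point have independent gradients there. So there are at most $W$ of them.
- All real solutions of $G_Y=(a,\varepsilon_Y)$ are nonsingular. For $|Y|\le W$, Bézout's inequality bounds their number by $K^{2W}$.

Fix a joint transcript. Let $X$ be the closed set on which each $\widetilde P_z$ queried in this transcript is $\ge0$ or $\le0$, according to the recorded answer. It contains the representative, so it has a point $u^*$ nearest to $a$. Let $Y$ be the set of queried indices with $\widetilde P_z(u^*)=0$. Near $u^*$, the set $X$ contains the manifold $\{F_Y=\varepsilon_Y\}$. By Lagrange's rule, $G_Y(u^*,\lambda)=(a,\varepsilon_Y)$ for some $\lambda$.

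Let $I$ be the set of trees that own an index in $Y$, so $|I|\le W$. For a tree outside $I$, all recorded signs hold strictly at $u^*$. By induction on the rounds, its transcript is recovered by running it at $u^*$ with the polynomials $\widetilde P_z$.

The joint transcript is therefore determined by $I$, the transcripts of the trees in $I$, the set $Y$, and the point $u^*$. The four factors in the statement bound these four successive choices. ∎

Every scalar member of $\mathcal{NN}(N,L,R)$ can be realized, with the same bound $R$, in the architecture with exactly $L$ hidden layers of $N$ neurons. From now on $W\le CN^2L$ denotes the number of parameters of this architecture.

**Lemma 2.4.** *Let $x_1,\dots,x_m\in[0,1]^d$ and $0<\varepsilon\le1$. There is a set $\mathcal Y\subseteq\{0,1\}^m$ with*
$$|\mathcal Y|\le\big((m+1)/\varepsilon\big)^W2^{CV(R)}$$
*and the following property. For each $\phi\in\mathcal{NN}(N,L,R)$, some $y\in\mathcal Y$ satisfies $y_i=\mathbf 1_{\{\phi(x_i)>0\}}$ for all $i$ with $|\phi(x_i)|\ge\varepsilon$.*

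*Proof.* We have $\log W\le CL\log N$. So for $T=L+1$, the bound of Lemma 2.3 is at most
$$(m+1)^W2^{CN^2L^2\log(NK)}.\tag{2.6}$$
Once the on/off states in earlier layers are fixed, the pre-activations at $x_i$ are polynomials of degree at most $L+1$ in the parameters. Evaluating the network at $x_i$ is therefore a test tree with $K=L+1$. This proves the lemma if $\log2R\ge L$.

Suppose $\log2R<L$, and set
$$\Gamma=(N+d+1)(R+1),\qquad\rho=2^{-L}\varepsilon,\qquad K=\lceil3\log\Gamma\rceil+1.$$
Cover $[-R,R]^W$ by at most $(2R/\rho)^W\le(4^L/\varepsilon)^W$ cubes $\theta_0+[-\rho,\rho]^W$ with centers in $[-R,R]^W$. Fix a center $\theta_0$ and a point $x_i$.

Suppose on/off states have been assigned to the layers before layer $\ell$. Replace each ReLU there by the identity or by zero accordingly. Let $z_\ell(u)$ be the resulting vector of pre-activations in layer $\ell$ for the parameters $\theta_0+u$, where layer $L+1$ is the output. Its entries are polynomials. By induction on $\ell$, they are bounded by $\Gamma^\ell$ for complex $u$ with $\|u\|_{\ell^\infty}\le1$.

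Let $\widehat z_\ell$ be the Taylor polynomial of $z_\ell$ at 0 of total degree $K$. For $\|u\|_{\ell^\infty}\le\rho$, Cauchy's estimate for $t\mapsto z_\ell(tu)$ on $|t|\le1/\rho$ gives
$$\|z_\ell(u)-\widehat z_\ell(u)\|_{\ell^\infty}\le\Gamma^{L+1}\sum_{a>K}\rho^a\le\Gamma^{L+1}\rho^K=:\delta.$$

Define a test tree that queries the entries of $\widehat z_\ell$ in round $\ell$ and switches a neuron on exactly when its entry is positive. If the chosen state disagrees with the sign of the corresponding entry $z$ of $z_\ell(u)$, then $|z|\le\delta$. So the value passed on always differs from $\sigma(z)$ by at most $\delta$.

Let $\Delta_\ell$ be the $\ell^\infty$ distance between $z_\ell(u)$ and the true pre-activations. Then $\Delta_1=0$ and $\Delta_{\ell+1}\le N(R+1)(\Delta_\ell+\delta)$, whence $\Delta_{\ell+1}+\delta\le\Gamma(\Delta_\ell+\delta)$. Consequently,
$$|\phi(x_i)-\widehat z_{L+1}(u)|\le\Gamma^L\delta\le\Gamma^{3L}2^{-LK}\varepsilon<\varepsilon.$$
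The last answer of the tree is thus correct whenever $|\phi(x_i)|\ge\varepsilon$.

Let $\mathcal Y$ collect the vectors of last answers over all centers and all $u$. Multiply (2.6) by the number of centers and use $\log(NK)\le C\log(N\log2R)$. ∎

The next lemma converts this count into a bound on the error.

**Lemma 2.5.** *Let $2^j\ge k$, $m=\lfloor2^j/k\rfloor^d$, and $\mu\in\{1,\dots,m\}$. Put $\lambda=c_12^{-j(s-d/q)}\mu^{-1/q}$, where $c_1>0$ is a small constant. If $\mathcal E(N,L,R)<\frac\lambda{32}(\mu2^{-jd})^{1/p}$, then*
$$\frac12\binom m\mu\le\Big(\frac{m+1}{\min\{1,\lambda\}}\Big)^W2^{CV(R+2\lambda)}\sum_{i\le\mu/16}\binom mi.\tag{2.7}$$

*Proof.* The $m$ splines $B_{j,k\alpha}$ with $\alpha\in\{0,\dots,\lfloor2^j/k\rfloor-1\}^d$ have supports in $[0,1]^d$ with disjoint interiors. Let $b_0=(\min_{[1,2]}B)^d>0$. For each set $S$ of $\mu$ such indices, put
$$f_S=\frac{4\lambda}{b_0}\sum_{\alpha\in S}B_{j,k\alpha}.$$
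By (2.3), $f_S$ is in the unit ball if $c_1$ is small. Choose $\phi_S\in\mathcal{NN}(N,L,R)$ with error below the assumed bound.

For $z\in[1,2]^d$, let $x_\alpha=2^{-j}(k\alpha+z)$. Then $f_S(x_\alpha)\ge4\lambda$ for $\alpha\in S$, and $f_S(x_\alpha)=0$ otherwise. Call $\alpha$ *bad* if $|f_S-\phi_S|(x_\alpha)>\lambda$. For $p<\infty$, the average over $z$ of the number of bad indices is at most
$$2^{jd}\lambda^{-p}\|f_S-\phi_S\|_p^p\le\mu/32.$$
For $p=\infty$ no index is bad. By averaging over $S$ and using Markov's inequality, we find one $z$ for which at least half of the sets $S$ have at most $\mu/16$ bad indices.

If $\alpha$ is not bad, then $\phi_S(x_\alpha)-2\lambda$ is at least $\lambda$ for $\alpha\in S$ and at most $-\lambda$ for $\alpha\notin S$. Apply Lemma 2.4 with the bound $R+2\lambda$ and $\varepsilon=\min\{1,\lambda\}$. The indicator vectors of at least half of the sets $S$ lie within Hamming distance $\mu/16$ of $\mathcal Y$, which gives (2.7). ∎

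*Proof of Theorem 2.2.* Write $V=V(R)$, and let $C_1\ge2$ be chosen below. Take the least $j$ with $m\ge C_1V$, so that $m\le3^dC_1V$. Let $\mu=\lfloor m/2\rfloor$. Then $\mu\asymp m\asymp2^{jd}$ and $\lambda\asymp m^{-s/d}$. In particular $V(R+2\lambda)\le CV$.

We have $\binom m\mu\ge2^m/(m+1)$ and $\sum_{i\le m/32}\binom mi\le2^{m/4}$. So (2.7) would imply
$$\tfrac34C_1V\le\tfrac34m\le CW\log m+CV\le CV\log C_1,$$
with $C$ independent of $C_1$. This is false for large $C_1$. Lemma 2.5 now gives $\mathcal E(N,L,R)\ge cm^{-s/d}\ge cV^{-s/d}$. ∎

### 2.4 Approximation on the embedding line

Let $p<\infty$ and $1/q-1/p=s/d$. The unit ball now contains the concentrating functions $c2^{jd/p}B_{j,0}$ for all $j$. No uniformly bounded family approximates all of them well, so we take $R=\infty$.

**Theorem 2.6.** *Let $s>0$, $1\le p<\infty$, $1/q=1/p+s/d$, and $0<r\le q$. For all $N$ and $L$ above a fixed constant,*
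$$\mathcal E(N,L,\infty)\asymp(N^2L)^{-s/d}.$$

The upper bound needs networks whose size does not depend on the scales involved. Dyadic cubes below are half-open subsets of $[0,1)^d$.

**Lemma 2.7.** *Let $I\le AN^2L$, and let $d'$ be fixed.*

1. *Given distinct dyadic cubes $Q_1,\dots,Q_I$, reals $y_i$, and $\varepsilon>0$, some network in $\mathcal{NN}(CN,CL,\infty)$ equals $\sum_iy_i\mathbf 1_{Q_i}$ on $[0,1)^d$ outside a set of measure at most $\varepsilon$.*
2. *Given affine functions $F_0,\dots,F_{I-1}$ on $[0,1]^{d'}$, some network in $\mathcal{NN}(CN,CL,\infty)$ maps $(i,z)$ to $F_i(z)$.*

*Proof.* By (2.1), it suffices to treat a group of at most $N^2$ items with width $CN$ and depth $C$. In part 2, the output must also vanish for indices outside the group. For $e\in\{0,1\}$ and $|y|\le Y$, we compute products exactly by
$$ey=\sigma(y-Y(1-e))-\sigma(-y-Y(1-e)).\tag{2.8}$$

*Part 1.* We group the cubes in the spirit of the ring partitions of [5]. While at least $N$ cubes are unassigned, pick a minimal dyadic cube $D$ containing at least $N$ unassigned cubes, and assign all of these to $D$. Each child of $D$ contains fewer than $N$ of them, so $D$ receives at most $2^dN$. End the list with $[0,1)^d$ and assign the remaining cubes to it. This gives a list $D_1,D_2,\dots$ of length at most $N+1$.

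Suppose $a$ is the first index with $x\in D_a$. Cubes assigned earlier do not contain $x$. A cube assigned later is not contained in $D_a$, so it contains $D_a$ or is disjoint from it. Hence
$$\sum_iy_i\mathbf 1_{Q_i}(x)=y'_a+\sum_{b=1}^{2^dN}y_{a,b}\mathbf 1_{Q_{a,b}}(x).\tag{2.9}$$
Here $y'_a$ is a constant, and the $Q_{a,b}$ are the cubes assigned to $D_a$, padded by cubes with coefficient zero.

Discard the points within distance $\delta$ of a hyperplane containing a face of any cube involved. Their measure is at most $\varepsilon$ for small $\delta$. At every other point, the indicator of such a cube $\prod_i[l_i,r_i)$ equals
$$\sigma\Big(\sum_{i=1}^d\Big[h\Big(\frac{x_i-l_i}\delta\Big)-h\Big(\frac{x_i-r_i}\delta\Big)\Big]-d+1\Big).$$
This is a network of bounded size in the variables $(x,l,r)$.

First compute $e_a=\sigma\big(\mathbf 1_{D_a}(x)-\sum_{a'<a}\mathbf 1_{D_{a'}}(x)\big)$, which equals 1 for the first index and 0 otherwise. The selected values $y'_a$, $y_{a,b}$ and the corners of $Q_{a,b}$ are linear functions of $(e_a)_a$. Then evaluate the $2^dN$ terms of (2.9) in parallel, using (2.8).

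*Part 2.* Shift the indices of the group to $0,\dots,N^2-1$. For an integer $i$ and $0\le a,b<N$, compute
$$e_a=h(i-aN)-h(i-aN-N),\quad i'=i-N\sum_aae_a,\quad e'_b=h(i'-b)-h(i'-b-1),$$
together with the vectors $e_az$. Each $v_b=\sum_ae_aF_{aN+b}(z)$ is linear in $(e_a,e_az)_a$. The output $\sum_be'_bv_b$ equals $F_i(z)$ inside the group and 0 outside it. ∎

*Proof of Theorem 2.6.*

**Step 1: Lower bound.** We let the sample points become arbitrarily dense, as in the interpolation bounds of [15, 17]. In Lemma 2.5, take $\mu=2W$ and let $j\to\infty$ with $N,L$ fixed. Then $\lambda=c_12^{jd/p}\mu^{-1/q}\to\infty$. The left side of (2.7) has order $m^{2W}$, while the right side is $\mathcal O(m^{W+W/8})$. So (2.7) fails for large $j$, and
$$\mathcal E(N,L,\infty)\ge c\mu^{1/p-1/q}\ge c(N^2L)^{-s/d}.$$

**Step 2: Keep the largest terms.** This step is classical [7]. Let $\mu=N^2L$, and let $f$ be in the unit ball. By (2.3) and $r\le q$,
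$$f=\sum_{j,\beta}a_{j,\beta}2^{jd/p}B_{j,\beta},\qquad\|a\|_{\ell^q}\le C_0.$$
For a finite set $F$ of indices, summing a geometric series at each point gives
$$\Big(\sum_F2^{jd/p}B_{j,\beta}\Big)^p\le C\sum_F2^{jd}\mathbf 1_{\{B_{j,\beta}>0\}}.$$
Hence $\|\sum_F2^{jd/p}B_{j,\beta}\|_p\le C|F|^{1/p}$.

Let $g$ be the sum of the terms with $|a_{j,\beta}|>t:=C_0\mu^{-1/q}$. There are at most $\mu$ of them. For $i\ge0$, at most $2^{(i+1)q}\mu$ coefficients have absolute value in $(2^{-i-1}t,2^{-i}t]$. Since $q<p$,
$$\|f-g\|_p\le C\sum_{i\ge0}2^{-i}t\,(2^{iq}\mu)^{1/p}\le C\mu^{-s/d}.$$

**Step 3: Implement $g$.** On $[0,1)^d$, write $g=\sum_{Q\in\mathcal Q}P_Q\mathbf 1_Q$. Here $\mathcal Q$ is a family of at most $k^d\mu+1$ dyadic cubes that includes $[0,1)^d$. Each $P_Q$ is a polynomial of degree less than $k$ in each variable, bounded by $C|Q|^{-1/p}$ on $Q$.

Let $Q(x)$ be the smallest member of $\mathcal Q$ containing $x$. Where $Q(x)=Q$, the function $g$ equals $\sum_{Q'\supseteq Q}P_{Q'}$. By a geometric sum, this polynomial is also bounded by $C|Q|^{-1/p}$ on $Q$. In the coordinate $z$ that rescales $Q$ to $[0,1)^d$, it therefore has the form
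$$\sum_{\alpha\in\{0,\dots,k-1\}^d}g_{Q,\alpha}z^\alpha,\qquad|g_{Q,\alpha}|\le C|Q|^{-1/p}.$$
Lemma 4.2 below provides networks $\pi_\alpha$ of width $CN$ and depth $CL$, clipped to $[0,1]$, with $|\pi_\alpha(z)-z^\alpha|\le\eta:=n^{-s/d-1}$. Replacing each $z^\alpha$ by $\pi_\alpha(z)$ gives a bounded function $\widetilde g$ with
$$\|g-\widetilde g\|_p\le C\eta|\mathcal Q|^{1/p}\le C\mu^{-s/d}.$$

Number the cubes by $\iota:\mathcal Q\to\{0,\dots,|\mathcal Q|-1\}$ with $\iota([0,1)^d)=0$. Let $Q^+$ be the smallest member strictly containing $Q$. Telescoping gives
$$\iota(Q(x))=\sum_{Q\ne[0,1)^d}\big(\iota(Q)-\iota(Q^+)\big)\mathbf 1_Q(x).$$
Part 1 of Lemma 2.7 computes this index outside a set of measure at most $\varepsilon$. Part 2 then computes $z$ from the index and $x$. A second use of part 2 computes $\widetilde g(x)$ from the index and $(\pi_\alpha(z))_\alpha$.

Clip the output to $[-\|\widetilde g\|_\infty,\|\widetilde g\|_\infty]$. The exceptional set then contributes at most $2\|\widetilde g\|_\infty\varepsilon^{1/p}$, which is below $\mu^{-s/d}$ for small $\varepsilon$. The network has width $CN$ and depth $CL$. Replacing $N,L$ by $\lfloor N/C\rfloor,\lfloor L/C\rfloor$ completes the proof. ∎

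## 3 Proof of Theorem 2.1

### 3.1 Key ideas of proving Theorem 2.1

Splines whose indices agree modulo $k+1$ have separated supports, and the sum of all of them is periodic. We compute this periodic function and switch off the bumps that are not in $S$. The switch may be wrong between the supports, because the periodic function vanishes there. No exceptional region has to be repaired.

To control the parameters, let $g_\ell$ be the maximum of 1 and the absolute values of the parameters in the $\ell$-th affine map. Call $\prod_\ell g_\ell$ the *gain* of the network. A network is *admissible* if it has width at most $CN$, depth at most $CL$, and gain at most $N^{CL}$.

When networks are placed side by side, or composed through a layer holding $\sigma(\pm y)$, the gain is at most the product of the gains. So a bounded number of these operations preserves admissibility. By Lemma 4.1, every admissible scalar network belongs to $\mathcal{NN}(CN,CL,1)$.

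Define
$$\Psi(y)=\sum_{\alpha\in\mathbb Z^d}\prod_{i=1}^dB\big((k+1)(y_i-\alpha_i)\big)\in[0,1].$$

**Proposition 3.1.** *Let $K\le n^A$ be a positive integer. There are admissible networks $\phi_1$ and $\psi$ such that*

1. *$\phi_1(t)=a$ for $t\in[a,a+\frac k{k+1}]$ and $a=0,\dots,K-1$;*
2. *$|\psi-\Psi|\le n^{-A}$ on $[0,K]^d$.*

**Proposition 3.2.** *Let $M\le n^A$ and $\emptyset\ne S\subseteq\{0,\dots,M-1\}$ satisfy $H(|S|,M)\le An$. There is an admissible network $\phi_2$ with $\phi_2(i)=\mathbf 1_S(i)$ for $i=0,\dots,M-1$.*

### 3.2 Construction of final network

Let $K=2^j$. Fix $\beta^0\in\{-k,\dots,0\}^d$, and let $S'$ be the part of $S$ congruent to $\beta^0$ modulo $k+1$. Empty classes are omitted. Each $\beta\in S'$ has the form $\beta^0+(k+1)\alpha$ with $\alpha\in\{0,\dots,K-1\}^d$. Encode it by
$$\iota(\alpha)=\sum_{i=1}^d\alpha_iK^{i-1}<K^d\le|\Lambda_j|.$$
Since $H$ is increasing, Proposition 3.2 applies to the set of these codes with $M=|\Lambda_j|$. Let $\phi_2$ be the resulting network.

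Take $\phi_1$ and $\psi$ from Proposition 3.1, with a constant exponent $A'\ge A$ so large that $(k+1)^dn^{-A'}\le n^{-2A}$. For $x\in[0,1]^d$, set
$$y=\frac{2^jx-\beta^0}{k+1}\in[0,K]^d,\qquad\Phi(y)=h\Big(\phi_2\big(\iota(\phi_1(y_1),\dots,\phi_1(y_d))\big)-1\Big).$$
Define $\phi_{\beta^0}(x)=\min\{\Phi(y),\psi(y)\}$, using $\min\{u,v\}=u-\sigma(u-v)$. The final network is $\phi=\lambda\sum_{\beta^0}\phi_{\beta^0}$.

### 3.3 Detailed proof

**Step 1: The error.** We claim that
$$\min\{\Phi(y),\Psi(y)\}=\sum_{\beta\in S'}B_{j,\beta}(x).\tag{3.1}$$
If $\Psi(y)=0$, both sides vanish, because $\Phi\ge0$ and the right side is a subsum of $\Psi(y)$.

Otherwise $y\in\alpha+(0,\frac k{k+1})^d$ for a unique $\alpha$, which lies in $\{0,\dots,K-1\}^d$. For $\beta=\beta^0+(k+1)\alpha$ we then have $\Psi(y)=\prod_iB(2^jx_i-\beta_i)\le1$ and $\Phi(y)=\mathbf 1_{S'}(\beta)$. This proves (3.1).

Replacing $\Psi$ by $\psi$ changes the minimum by at most $n^{-A'}$. Summing over the classes gives an error of at most $|\lambda|(k+1)^dn^{-A'}\le n^{-A}$.

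**Step 2: The size.** The network $\phi$ is assembled from a bounded number of admissible networks and affine maps with parameters at most $n^C\le N^{CL}$. It is therefore admissible, and Lemma 4.1 places it in $\mathcal{NN}(CN,CL,1)$. ∎

## 4 Proofs of propositions in Section 3.1

### 4.1 Basic results of ReLU networks

The three lemmas below are variants of known constructions in which we track the gain. See [11, 12] for rescaling, [10, 21] for products, and [12, 13] for tables.

Put $D=\lceil\log n/\log N\rceil$. Since $n\le N^3L^2$, we have $D\le4+2\log L$ and hence $D^2\le CL$. Consequently:

$(*)$ *Every network of width $CN$ and depth $CD$ with parameters bounded by $n^C$ is admissible.*

Indeed, its gain is at most $n^{CD}\le N^{CD^2}$.

**Lemma 4.1.** *Every admissible scalar network belongs to $\mathcal{NN}(CN,CL,1)$.*

*Proof.* Divide the $\ell$-th weight matrix by $g_\ell$ and the $\ell$-th bias by $g_0\cdots g_\ell$. All parameters now lie in $[-1,1]$. By positive homogeneity of $\sigma$, the output becomes $y=\phi/G$, where $G$ is the gain.

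Append a layer with $N$ copies each of $\sigma(y)$ and $\sigma(-y)$. An affine map with weights in $[0,1]$ can multiply these copies by any factor in $[0,N]$. So $\lceil\log G/\log N\rceil\le CL$ further layers restore the factor $G$. ∎

**Lemma 4.2.** *Let $\operatorname{tri}(t)=\operatorname{dist}(t,2\mathbb Z)$. An admissible network computes $\operatorname{tri}$ exactly on $[-n^A,n^A]$. Any fixed polynomial on a unit cube can be approximated uniformly within $n^{-A}$ by an admissible network.*

*Proof.* On $[0,1]$, the map $u\mapsto\operatorname{tri}(Nu)$ needs one hidden layer of $N$ neurons with parameters at most $2N$. Also $\operatorname{tri}(N\operatorname{tri}(t))=\operatorname{tri}(Nt)$. Choose $E\le CD$ with $N^E\ge n^A$. Applying the map $E$ times to $|t|/N^E$ gives $\operatorname{tri}(t)$, and $(*)$ applies.

Let $g(u)=u(1-u)$, and let $g_N$ be its piecewise linear interpolant at $0,1/N,\dots,1$. On $[0,1]$,
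$$g(u)=g_N(u)+N^{-2}g(\operatorname{tri}(Nu)).$$
So $\sum_{e<E}N^{-2e}g_N(\operatorname{tri}(N^eu))$ approximates $g$ within $N^{-2E}$. It is admissible by $(*)$. The identity
$$uv=\tfrac12\big(u+v+g(u)+g(v)\big)-2g\big(\tfrac{u+v}2\big)$$
then gives products on $[0,1]^2$ within $3N^{-2E}$. If each product is clipped to $[0,1]$, a fixed polynomial is obtained within $CN^{-2E}$. Choose $E\le CD$ large enough. ∎

**Lemma 4.3.** *Let $I\le N^2L$, let $0=t_0<\dots<t_I\le n^A$ be integers, and let $y_0,\dots,y_{I-1}\in[0,1]$. Some admissible network maps every integer $t\in(t_a,t_{a+1}]$ to $y_a$.*

*Proof.* Add empty intervals so that $I=N^2L$. Put $\eta=n^{-A}$ and $\chi_\varepsilon(u)=\sigma(u)-\sigma(u-\varepsilon)$. For $u\in\varepsilon\mathbb Z$ we have $\chi_\varepsilon(u)=\varepsilon\mathbf 1_{\{u>0\}}$.

Consider the first $N^2$ intervals. From the input $\eta t$, compute
$$\begin{aligned}
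e_a&=\chi_\eta(\eta t-\eta t_{aN})-\chi_\eta(\eta t-\eta t_{(a+1)N}),&&0\le a<N,\\
u_b&=\textstyle\sum_a\eta\,t_{aN+b}\,e_a,&&0\le b\le N,\\
v_b&=\textstyle\sum_a\eta\,y_{aN+b}\,e_a,&&0\le b<N,\\
e'_b&=\chi_{\eta^2}(\eta^2t-u_b)-\chi_{\eta^2}(\eta^2t-u_{b+1}),&&0\le b<N,
\end{aligned}$$
and output $\sum_b\sigma(v_b+e'_b-\eta^2)$.

If $t\in(t_{aN},t_{(a+1)N}]$, then $e_a=\eta$ and the other $e_{a'}$ vanish. So $u_b=\eta^2t_{aN+b}$ and $v_b=\eta^2y_{aN+b}\le\eta^2$. Moreover, $e'_b=\eta^2$ for the one $b$ with $t\in(t_{aN+b},t_{aN+b+1}]$, and $e'_b=0$ for the others. The output is thus $\eta^2$ times the required value. If $t$ lies in none of the $N^2$ intervals, all the displayed quantities vanish and the output is 0.

This uses three hidden layers of width $CN$ and parameters bounded by $C$. Add the $L$ networks of this type in sequence by (2.1), and multiply by $\eta^{-2}$. The gain is at most $C^Ln^{2A}\le N^{CL}$. ∎

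### 4.2 Proof of Proposition 3.1

For part 1, choose $E\le CD$ with $N^E\ge K$, and extract the base-$N$ digits of $a$ from the top. Suppose $t\in[a,a+\frac k{k+1}]$ for an integer $0\le a<N^{e+1}$. Then
$$\lfloor a/N^e\rfloor=\sum_{b=1}^{N-1}h\big((k+1)(t-bN^e)\big).$$
Subtract $N^e$ times this digit from $t$ and add the same amount to an accumulator. The new $t$ has the same form, with $0\le a<N^e$. After the steps $e=E-1,\dots,0$, the accumulator holds the original $a$. The network is admissible by $(*)$.

For part 2, the symmetry of $B$ and the separation of the supports give
$$\Psi(y)=\prod_{i=1}^dB(z_i),\qquad z_i=\frac k2-\frac{k+1}2\operatorname{tri}\Big(2y_i-\frac k{k+1}\Big).$$
By Lemma 4.2, the $z_i$ are computed exactly. By the formula for $B$, the product is a fixed polynomial in the numbers $\sigma(z_i-a)/k\in[0,1]$, where $1\le i\le d$ and $0\le a\le k$. A second use of Lemma 4.2 gives $\psi$. ∎

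### 4.3 Proof of Proposition 3.2

**Step 1: Make all gaps short.** Let $m=|S|$ and $g=\lceil M/m\rceil$. Enumerate
$$\widehat S=\{2i+1:i\in S\}\cup2g\mathbb N=\{0=p_0<p_1<\cdots\}.$$
Then $i\in S$ if and only if $t:=2i+1\in\widehat S$. Also $p_{2m}=2gm\ge2M$. Every gap $p_a-p_{a-1}$ lies in $[1,2g]$, so it can be written with exactly $u=\lceil\log(2g+1)\rceil$ bits. The hypotheses give
$$mu\le CH(m,M)\le Cn,\qquad u\le C\log n\le CL\log N.$$

**Step 2: Store blocks of gaps.** Let $T=\lceil2m/(N^2L)\rceil$ and $I=\lceil2m/T\rceil\le N^2L$. The blocks $(p_{aT},p_{(a+1)T}]$, $0\le a<I$, cover all queries $t$. Since $IT\le4m$ and $gm\le2M$, we have $p_{IT}\le16M$. Put $\eta=1/(16M)$.

Concatenate the $T$ gaps of block $a$ into a bit string $\theta_1,\dots,\theta_{Tu}$. Its length satisfies
$$Tu\le u+\frac{2mu}{N^2L}\le CL\log N.$$
Let $w=\lfloor\log N\rfloor$. Pad the string with zeros and cut it into $E=\lceil Tu/w\rceil\le CL$ words $b_1,\dots,b_E\in\{0,\dots,2^w-1\}$. We use a Cantor-type encoding, as in [11, 16]:
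$$\xi_{E+1}=0,\qquad\xi_e=2^{-(w+1)}(2b_e+\xi_{e+1})\in[0,1].$$
By Lemma 4.3, admissible networks map each query $t$ to the numbers $\xi_1$ and $\eta p_{aT}$ of its block.

**Step 3: Express membership through the bits.** Let $\pi_l\le2g$ be the place value of position $l$ within its gap, with $\pi_l=0$ for padding. These values do not depend on the block. Define
$$r_l=\eta\Big(t-p_{aT}-\sum_{l'\le l}\pi_{l'}\theta_{l'}\Big).$$
For $v=1,\dots,T$ we have $r_{vu}=\eta(t-p_{aT+v})$. These are distinct multiples of $\eta$, and one of them is zero exactly when $t\in\widehat S$. Hence
$$\eta\,\mathbf 1_{\widehat S}(t)=\sum_{v=1}^T\sigma(\eta-|r_{vu}|).\tag{4.1}$$

**Step 4: Decode one word per stage.** Stage $e$ receives $\xi_e$, $r_{(e-1)w}$, and a partial sum of (4.1). Its first layer computes
$$h(2^{w+1}\xi_e-2b)=\mathbf 1_{\{b_e\ge b\}},\qquad b=1,\dots,2^w-1.$$
Every function $F$ of $b_e$ is affine in these indicators:
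$$F(b_e)=F(0)+\sum_{b=1}^{2^w-1}\big(F(b)-F(b-1)\big)\mathbf 1_{\{b_e\ge b\}}.$$
In particular, this holds for $b_e$ and for each of its $w$ bits. So $\xi_{e+1}=2^{w+1}\xi_e-2b_e$ and all $r_l$ with $(e-1)w<l\le ew$ are affine in the indicators and the carried inputs. Two more layers compute the terms of (4.1) for which $vu$ lies in this range, and these are added to the partial sum.

Since $w\le2^w\le N$ and $\eta\pi_l\le1$, each stage has bounded depth, width $CN$, and parameters at most $CN$. The $E\le CL$ stages therefore have total gain at most $N^{CL}$. A final multiplication by $\eta^{-1}\le16n^A$ preserves admissibility and yields $\mathbf 1_S(i)$. ∎

## 5 Conclusion and future work

ReLU networks with parameters in $[-1,1]$ attain the rate $(N^2L^2\log N)^{-s/d}$ on every Besov ball with $1/q-1/p<s/d$. By (2.5), parameters as large as $2^{\mathrm{poly}(N)}$ do not improve this rate for any relation between width and depth. On the embedding line, with $p<\infty$ and $r\le q$, the exact rate is $(N^2L)^{-s/d}$.

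Two questions remain. The first is whether still larger parameters help when $1\ll\log N\ll\log L$. By Theorem 2.2, any unbounded improvement requires $\log\log R/\log N\to\infty$. The second is to determine the rate on the embedding line when $r>q$ or $p=\infty$.
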